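# A short convergence proof for the Sharma–Guha Newton-like method, with a correction of its order for systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Sharma and Guha (Calcolo 53, 451–473, 2016) asserts that a three-step Newton-like method has order five for systems of nonlinear equations. We show that this assertion is false in every dimension $n\ge2$, and we give a short proof of the correct statement. The proof writes the method as an average of two chord steps and uses only a second-order Taylor expansion. At a nonsingular zero of a function with Lipschitz second derivative, the local order is at least four. It is at least five if and only if the product defined by the normalized second derivative satisfies one quartic identity, which is automatic for $n=1$. For an explicit quadratic system the order is exactly four on an open set of initial points accumulating at the zero.

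**Keywords** Systems of nonlinear equations · Newton-like methods · Chord step · Order of convergence · Counterexample

**Mathematics Subject Classification** 65H10 · 41A58

## 1 Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be smooth on an open set $D$, and let $r\in D$ be a nonsingular zero, that is, $F(r)=0$ and $F'(r)$ is invertible. Newton's method approximates $r$ with order two, at the cost of one value of $F$, one Jacobian and one matrix factorization per iteration [8]. The order can be raised by reusing the factorization. Two values of $F$ then give order three, and three values give order four [9, 11].

Sharma and Guha [10] sought order five from three values of $F$ and one Jacobian. Their iteration is $x^{(k+1)}=\phi(x^{(k)})$, where

$$
\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
z&=y-5F'(x)^{-1}F(y),\\
\phi(x)&=y-\tfrac95F'(x)^{-1}F(y)-\tfrac15F'(x)^{-1}F(z).
\end{aligned}\tag{1}
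$$

Their Theorem 1 gives order five for scalar equations. Their main result, Theorem 2, asserts the same order for all sufficiently smooth systems, using expansions of $F(x)$, $F(y)$ and $F(z)$ through the fifth derivative.

As far as we recall, an equivalent iteration appears earlier in Arroyo et al. [3], and its convergence in Banach spaces is treated by Cordero et al. [6, 7]. Argyros and George [2] study the local convergence of the method of [10] under weak hypotheses. We have not examined the full texts of these four papers and make no claim about their theorems. We know of no earlier correction of the order. A similar difference between scalar and vector order conditions is familiar for Runge–Kutta methods; see Butcher and Podhaisky [4].

Our aim is a simpler analysis of (1). **Theorem 2 of [10] cannot be proved as stated, because it is false for $n\ge2$.** We prove instead an error equation whose leading term has degree four. It gives the fifth-order estimate for exactly those sufficiently smooth systems for which that estimate is true. The proof takes a few lines and requires only a Lipschitz second derivative.

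Section 2 contains the definitions and the averaging identity on which the proofs rest. Section 3 treats scalar equations. Section 4, which does not depend on Section 3, gives the corrected theorem and the counterexample. Section 5 records the effect on efficiency, Section 6 discusses examples, and Section 7 concludes.

## 2 Preliminary results

### 2.1 Order of convergence

A sequence $x^{(k)}\to r$ has *order at least* $p>1$ if, for some $M$ and all large $k$,

$$\|x^{(k+1)}-r\|\le M\|x^{(k)}-r\|^p .$$

The method has *local order at least* $p$ at $r$ if $\phi$ is defined near $r$ and

$$\|\phi(x)-r\|\le M\|x-r\|^p\quad\text{for all }x\text{ near }r. \tag{2}$$

An error equation of order $p$, such as equation (21) of [10] with $p=5$, implies (2). In turn, (2) shows that $\phi$ at least halves the error on a small ball about $r$. Every sequence started in that ball therefore converges to $r$ with order at least $p$. The two notions are compared in [5, Sect. 11.4]. Our criterion for order five concerns (2), while our counterexample excludes order five in both senses.

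### 2.2 Normalization

Replacing $F$ by $w\mapsto F'(r)^{-1}F(r+w)$ only translates the points in (1) by $-r$. In the proofs we may thus assume that $r=0$ and $F'(0)=I$. The constants in all $O$-terms are uniform near the zero.

### 2.3 An averaging identity

For fixed $x$, define the chord map

$$T(w)=w-F'(x)^{-1}F(w).$$

**Lemma 1** *Whenever the points in (1) are defined,*

$$y=T(x),\qquad \frac{4y+z}{5}=T(y),\qquad \phi(x)=\frac{4T(y)+T(z)}5. \tag{3}$$

*Proof* Substitute $F'(x)^{-1}F(w)=w-T(w)$ in (1). The first two steps become $y=T(x)$ and $z=5T(y)-4y$. The third becomes

$$\phi(x)=-\tfrac15(4y+z)+\tfrac95T(y)+\tfrac15T(z)=\tfrac45T(y)+\tfrac15T(z).\qquad\square$$

## 3 The scalar method

We first recover the scalar result of [10], including its error constant.

**Theorem 1** *Let $f$ be a real function of class $C^4$ near a simple zero $r$. Put $A_j=f^{(j)}(r)/(j!\,f'(r))$ and $e=x-r$. Then method (1) satisfies*

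$$\phi(x)-r=(14A_2^4+4A_2^2A_3)e^5+O(e^6).$$

*Proof* Take $r=0$ and expand

$$T(w)=\lambda w-\beta w^2-\gamma w^3+O(w^4),$$

where $\beta=A_2+O(x)$ and $\gamma=A_3+O(x)$. From $T'(x)=0$ and (3) we obtain, in turn,

$$\lambda=2\beta x+3\gamma x^2+O(x^3),\qquad y=\beta x^2+2\gamma x^3+O(x^4),$$

$$T(y)=\lambda y-\beta y^2+O(x^6),\qquad z=-4y+5\lambda y+O(x^4).$$

Using (3) again,

$$\phi(x)=\lambda T(y)-\tfrac15\beta(4y^2+z^2)+O(x^6)=(\lambda^2-4\beta y)y+7\beta\lambda y^2+O(x^6).$$

Since $\lambda^2-4\beta y=4\beta\gamma x^3+O(x^4)$, this equals $(4\beta^2\gamma+14\beta^4)x^5+O(x^6)$. $\square$

## 4 The method for systems

Define a bilinear product on $\mathbb R^n$ by

$$u\circ v=\tfrac12F'(r)^{-1}F''(r)(u,v).$$

It is commutative, but it need not be associative. The following theorem replaces Theorem 2 of [10].

**Theorem 2** *Let $r$ be a nonsingular zero of $F$, and let $F''$ exist and be Lipschitz continuous near $r$. Then $\phi$ is defined near $r$ and, with $e=x-r$,*

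$$\phi(x)-r=4\big[e\circ(e\circ(e\circ e))-(e\circ e)\circ(e\circ e)\big]+O(\|e\|^5). \tag{4}$$

*Hence the local order of (1) is at least four. It is at least five if and only if*

$$v\circ(v\circ(v\circ v))=(v\circ v)\circ(v\circ v)\quad\text{for all }v\in\mathbb R^n. \tag{5}$$

*Proof* Normalize as in Section 2.2, and let $\varepsilon=\|x\|$ be small. Taylor's formula gives

$$F(w)=w+w\circ w+O(\|w\|^3),\qquad F'(x)w=w+2x\circ w+O(\varepsilon^2\|w\|).$$

So $F'(x)$ has an inverse $I-L$, where $Lw=2x\circ w+O(\varepsilon^2\|w\|)$. Consequently,

$$T(w)=Lw-w\circ w+O(\varepsilon\|w\|^2)\qquad\text{for }\|w\|\le\varepsilon. \tag{6}$$

Taking $w=x$, then $w=y$, and using $z=5T(y)-4y$, we get

$$y=x\circ x+O(\varepsilon^3),\qquad T(y)=Ly+O(\varepsilon^4),\qquad z=-4y+O(\varepsilon^3).$$

In particular, $y$ and $z$ are $O(\varepsilon^2)$, so (6) applies to both. By (3),

$$
\begin{aligned}
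\phi(x)&=L\,T(y)-\tfrac15(4\,y\circ y+z\circ z)+O(\varepsilon^5)\\
&=L^2y-4\,y\circ y+O(\varepsilon^5)\\
&=4\,x\circ(x\circ(x\circ x))-4\,(x\circ x)\circ(x\circ x)+O(\varepsilon^5).
\end{aligned}
$$

This is (4). If (5) holds, only the remainder survives. If (5) fails at $v$, then $\tau^{-4}\phi(\tau v)$ has a nonzero limit as $\tau\to0$, so (2) fails for every $p>4$. $\square$

*Remark 1* Condition (5) is the fourth-power identity from the theory of power-associative algebras [1]. It holds whenever $\circ$ is associative, for example when $n=1$, when the equations are uncoupled, or when $F''(r)=0$.

The next theorem shows that (5) can fail, and that the loss of order can persist at every iteration. We use the maximum norm.

**Theorem 3** *Let $n\ge2$ and*

$$F(x)=(x_1+x_2^2,\ x_2+x_1^2,\ x_3,\dots,x_n), \tag{7}$$

*so that $F(0)=0$ and $F'(0)=I$. There is an open set $U$, with $0$ in its closure, such that for every $x^{(0)}\in U$ the iterates of (1) are nonzero, converge to $0$, and satisfy*

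$$3\|x^{(k)}\|^4\le\|x^{(k+1)}\|\le5\|x^{(k)}\|^4\qquad(k\ge0). \tag{8}$$

*These sequences have order four and no higher order.*

*Proof* First let $n=2$. Then $u\circ v=(u_2v_2,u_1v_1)$. For $x=(s,t)$,

$$x\circ(x\circ(x\circ x))=(st^3,s^3t),\qquad (x\circ x)\circ(x\circ x)=(s^4,t^4).$$

Write $t=ms$, with $s\ne0$ and $|m|\le\frac12$, so that $\|x\|=|s|$. By (4), uniformly in $m$,

$$\phi(x)=4(1-m^3)s^4\,\big(-1+O(s),\ m+O(s)\big),$$

and $\frac72\le4(1-m^3)\le\frac92$. Hence there are $K,\delta>0$ such that, for $0<|s|<\delta$, we have $\phi(x)=(\tilde s,\tilde m\tilde s)$ with

$$3s^4\le|\tilde s|\le5s^4\le\tfrac12|s|,\qquad |\tilde m|\le|m|+K|s|. \tag{9}$$

It follows that $|\tilde m|+2K|\tilde s|\le|m|+2K|s|$. Thus $\phi$ maps the open set

$$U=\{(s,ms):\ 0<|s|<\delta,\ \ |m|+2K|s|<\tfrac12\}$$

into itself. This set contains $(s,0)$ for all small $s\neq0$, and (9) gives both convergence and (8).

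For $n>2$, the first two coordinates evolve as above, and the remaining coordinates of $\phi(x)$ vanish. It suffices to add the conditions $|x_j|<|s|$, $j\ge3$, to the definition of $U$. $\square$

*Remark 2* Condition (5) is a system of polynomial equations in the coefficients of $\circ$. Example (7) shows that this system is nontrivial for every $n\ge2$. Hence (5) holds only on a closed set of measure zero in the space of commutative bilinear products.

*Remark 3* The gap in [10] can be seen in the passage from its equation (18) to (19). Put $G=F'(x)^{-1}F''(x)$. The quartic terms of $\frac12F''(x)(z-x,z-x)$ that involve no derivative beyond the second are

$$2F''(x)\big(G(e,e),G(e,e)\big)-\tfrac52F''(x)\big(e,G(e,G(e,e))\big).$$

In (19) they appear as the single term $-\frac12F''(x)G^2e^4$. The two bracketings agree for $n=1$, but not in general.

## 5 Computational efficiency

The efficiency index used in [10] is $E=p^{1/C}$, where $p$ is the order and $C$ is the cost of one iteration. By Theorems 2 and 3, the index that (1) guarantees over all smooth systems with $n\ge2$ is $4^{1/C}$. The value $5^{1/C}$ is justified under (5). For general systems, the logarithm of the index of (1) in the comparisons of [10, Sect. 5.1] must therefore be multiplied by $\log4/\log5\approx0.861$.

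*Remark 4* By (6), each application of $T$ gains a factor $O(\varepsilon)$. The classical iteration $x\mapsto T(T(T(x)))$ of [9, 11] thus has the same guaranteed order as (1), with the same number of evaluations. Likewise, under the hypotheses of Theorem 2, the iteration $x\mapsto T(\phi(x))$ has local order at least five without condition (5), but it needs a fourth value of $F$.

## 6 Examples

**Problem 1** The failure of the fifth-order error equation can be checked directly from (1), without any of the preceding results. Take (7) with $n=2$ and $x=(s,0)$. Then $F'(x)^{-1}(a,b)=(a,b-2sa)$, and exact calculation gives

$$
\begin{aligned}
y&=(0,\ s^2),\\
F'(x)^{-1}F(y)&=(s^4,\ s^2-2s^5),\\
z&=(-5s^4,\ -4s^2+10s^5),\\
F'(x)^{-1}F(z)&=(11s^4-80s^7+100s^{10},\ -4s^2-12s^5+185s^8-200s^{11}),\\
\phi(x)&=(-4s^4+16s^7-20s^{10},\ 6s^5-37s^8+40s^{11}).
\end{aligned}
$$

The leading term $(-4s^4,0)$ agrees with (4).

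The five experiments in [10] all report computational order five. We now explain this for four of them. We do not analyse the remaining one, Problem 3 of [10].

**Problem 2** The first test system of [10] is

$$F(x)=(x_1+e^{x_2}-\cos x_2,\ 3x_1-\sin x_1-x_2),\qquad r=0.$$

Here $u\circ v=u_2v_2\,(\frac13,\frac23)$. This product is associative, so Theorem 2 gives local order at least five.

**Problem 3** Suppose that $F$ maps an affine subspace $V$ through $r$ into a linear subspace of the same dimension. For $x\in V$ with $F'(x)$ invertible, the map $T$ preserves $V$, and (1) reduces to the same method for the restriction of $F$ to $V$. If $V$ is a line, Theorem 1 applies.

This happens in Problems 4 and 5 of [10], whose initial points lie on the line $x_1=\dots=x_n$. In Problem 2 of [10], the initial quadrature rule has nodes $\frac12\pm d$ and equal weights $\omega$. On this plane the system is equivalent to

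$$2\omega=1,\qquad 2\omega d^2=\tfrac1{12}.$$

The first equation is affine and is solved exactly in one iteration. From then on the iteration is scalar.

## 7 Concluding remarks

Method (1) is a weighted average of two chord steps, and the same weights applied to their starting points give $T(y)$. This identity reduces the convergence analysis to the single expansion (6). At a nonsingular zero of a function with Lipschitz second derivative, the local order is at least four, and it is at least five exactly when (5) holds. The scalar theorem of [10] and its error constant are confirmed. The unrestricted extension to systems fails already for two quadratic equations.

## References

1. Albert, A.A.: Power-associative rings. Trans. Amer. Math. Soc. **64**, 552–593 (1948)
2. Argyros, I.K., George, S.: Convergence analysis of a three step Newton-like method for nonlinear equations in Banach space under weak conditions. An. Univ. Vest Timiş. Ser. Mat.-Inform., 37–46 (2016). doi:10.1515/awutm-2016-0013
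3. Arroyo, V., Cordero, A., Torregrosa, J.R.: Approximation of artificial satellites' preliminary orbits: the efficiency challenge. Math. Comput. Modelling **54**, 1802–1807 (2011)
4. Butcher, J.C., Podhaisky, H.: Isomeric trees and the order of Runge–Kutta methods. arXiv:2112.01608 (2021)
5. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
6. Cordero, A., Ezquerro, J.A., Hernández-Verón, M.A., Torregrosa, J.R.: On the local convergence of a fifth-order iterative method in Banach spaces. Appl. Math. Comput. **251**, 396–403 (2015)
7. Cordero, A., Hernández-Verón, M.A., Romero, N., Torregrosa, J.R.: Semilocal convergence by using recurrence relations for a fifth-order method in Banach spaces. J. Comput. Appl. Math. **273**, 205–213 (2015)
8. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
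9. Shamanskii, V.E.: A modification of Newton's method. Ukrainian Math. J. **19**, 118–122 (1967)
10. Sharma, J.R., Guha, R.K.: Simple yet efficient Newton-like method for systems of nonlinear equations. Calcolo **53**, 451–473 (2016)
11. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
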